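# On Fast Frequency Recovery and Agnostic Learning under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label queries offer a way around the computational hardness of agnostic learning. For halfspaces, however, the known speedup relies on Gaussian inputs. In this paper we consider an arbitrary known log-concave distribution on $\mathbb R^n$ and give two results. First, we design a query algorithm that locates the large Fourier coefficients of a bounded function under any such distribution in quasi-polynomial time. Second, we use it to learn halfspaces to error $\mathrm{OPT}+\varepsilon$ in time $\exp(\mathrm{polylog}(n/\varepsilon))$. The same form of bound holds for two-layer networks of any width and polynomial total weight. The analysis uses neither independence of the coordinates nor smoothness of the density.

## 1 Introduction

In agnostic learning the labels are arbitrary, and the goal is to come within $\varepsilon$ of the smallest error $\mathrm{OPT}$ attained in a reference class. Log-concavity of the inputs is the standard assumption under which this is studied for halfspaces. It covers Gaussians and the uniform distribution on every convex body. Under this assumption, polynomial regression runs in time $n^{g(\varepsilon)}$ for some function $g$ [1]. With random examples, an exponent polynomial in $1/\varepsilon$ is needed already for Gaussian inputs, both in the statistical query model [2] and under lattice assumptions [3].

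Feldman [4] and Gopalan, Kalai and Klivans [5] asked whether the learner can do better by choosing the points to be labeled. Such queries do not help without distributional assumptions [4]. For Gaussian inputs, Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [6] obtained time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$. To our knowledge, the question has remained open for general log-concave inputs. We answer it in the affirmative, in the usual distribution-specific model where the input distribution is known.

Our first contribution is FOCUS, an analogue of the Goldreich–Levin algorithm [7] for every log-concave distribution. It refines an estimate of a frequency along a geometric sequence of scales. At each scale, we show that the remaining error leaves a trace in a cumulant tensor or in the covariance of a localized distribution.

Our second contribution is a learning algorithm built on FOCUS. It reaches error $\mathrm{OPT}+\varepsilon$ for halfspaces in time $\exp(\mathrm{polylog}(n/\varepsilon))$. At inverse polynomial accuracy this is quasi-polynomial, whereas the bounds above are exponential in a power of $n$.

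## 2 Frequency recovery with FOCUS

We first define the problem and the local statistics we use. We then review earlier methods and state the algorithm and its guarantee.

### 2.1 Heavy frequencies

Let $\rho$ be a log-concave density on $\mathbb R^n$, $n\ge2$. We take $\rho$ to be isotropic, that is, centered with identity covariance. This can be arranged by an affine map, which preserves halfspaces.

Let $(X,Y)$ have $X\sim\rho$ and $Y\in[-1,1]$, with an arbitrary conditional law. A query at $x$ returns an independent draw of $Y$ given $X=x$. This includes deterministic labels. Write $|\cdot|$ for the Euclidean norm and set

$$F(w)=\mathbb E\big[Ye^{i\langle w,X\rangle}\big].$$

Given $W\ge2$ and $\gamma\in(0,1/2]$, call $w$ *heavy* if $|w|\le W$ and $|F(w)|\ge\gamma$. We seek a short list containing a good approximation of any given heavy frequency.

### 2.2 Local distributions and cumulants

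For $t\ge0$ and $\theta\in\mathbb R^n$, define the density

$$\rho_{t,\theta}(x)\ \propto\ e^{\langle\theta,x\rangle-t|x|^2/2}\rho(x).$$

It is the conditional law of $X$ given $\theta_t=\theta$, where $\theta_t=tX+B_t$ and $B$ is an independent standard Brownian motion. This is the stochastic localization of Eldan [8], in the form presented in [9].

We access $\rho$ only by sampling these log-concave densities. A sample, a query and an elementary real operation each have unit cost. Given an evaluation oracle for $\rho$, standard samplers [10] provide such samples to sufficient total variation accuracy, with an overhead that does not affect our bounds.

A *batch at precision $t$* is obtained by drawing $\theta_t$, drawing $M$ independent points from $\rho_{t,\theta_t}$, and querying their labels. Each queried point has marginal law $\rho$.

For a real function $g(x,y)$, define symmetric tensors $T_m^g$ by the expansion near $\zeta=0$

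$$\frac{\mathbb E_{t,\theta}\big[g(X,Y)\,e^{\sqrt t\langle\zeta,X\rangle}\big]}{\mathbb E_{t,\theta}\big[e^{\sqrt t\langle\zeta,X\rangle}\big]}=\sum_{m\ge0}\langle T^g_m,\zeta^{\otimes m}\rangle ,\tag{1}$$

where $\mathbb E_{t,\theta}$ means that $X\sim\rho_{t,\theta}$. These are normalized joint cumulants of $g$ and $X$. Replacing expectations by averages over a batch defines $\widehat T_m^g$. Given a current frequency estimate $w'$, we use the $n+2$ *probes*

$$y\cos\langle w',x\rangle,\qquad y\sin\langle w',x\rangle,\qquad \sqrt t\,x_1,\ \dots,\ \sqrt t\,x_n. \tag{2}$$

### 2.3 Previous algorithms

**Coordinate search [7, 11].** The Goldreich–Levin and Kushilevitz–Mansour algorithms determine a frequency one coordinate at a time. Independence and Parseval's identity keep the number of candidates small. Neither is available for a general convex body.

**Influence PCA [6].** This method estimates gradients of the smoothed label, extracts a low-dimensional subspace, and performs regression there. Its analysis uses Gaussian structure. The query algorithm of [12] also assumes Gaussian inputs, and gives error $O(\mathrm{OPT})+\varepsilon$ for a ReLU.

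**Methods without queries.** Polynomial regression [1] has recently been combined with localization schemes to treat correlated discrete distributions [13]. Subexponential algorithms for functions of halfspaces appear in [14, 15]. Learning from random examples remains subject to the lower bounds of [2, 3].

### 2.4 Frequency recovery with FOCUS

For a sufficiently large absolute constant $C_0$, set

$$L=\lceil C_0\log(nW/\gamma)\rceil,\qquad t_*=L^{-3},\qquad \beta=L^{-10},\qquad H=L^{21},$$
$$N=8L^{18},\qquad q=L^8,\qquad M=\lceil e^{L^{38}}\rceil,\qquad d=15L .$$

> **Algorithm 1: Frequency search by lOcal CUmulantS (FOCUS)**
>
> **Input:** $W,\gamma$. **Output:** a frequency $w_H$.
>
> Set $w_0=0$. For $h=0,\dots,H-1$:
>
> 1. Set $W_h=W(1-\beta^2)^{h/2}$ and $t_h=\max\{W_h^2/L^4,\ t_*\}$.
> 2. Choose one of three moves uniformly at random. All batches are fresh and have precision $t_h$.
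>    - *Stay.* Set $e=0$.
>    - *Cumulant.* Draw one batch, a uniform probe $g$ from (2) with $w'=w_h$, and a uniform $m\in\{1,\dots,N\}$. Contract $\widehat T^g_m$ with $m-1$ independent standard Gaussian vectors to obtain $V\in\mathbb R^n$. Set $e=V/|V|$, or $e=0$ if $V=0$.
>    - *Covariance.* Draw $q$ batches. Let $\widehat S$ be $t_h$ times the average of their empirical covariance matrices. Choose $e$ uniformly from an orthonormal eigenbasis of $\widehat S$.
> 3. Set $w_{h+1}=w_h\pm\beta W_he$, with a uniform sign.

To explain the moves, let $w$ be heavy and let $v=w-w_h$ have length about $W_h$. The function $Ye^{i\langle w_h,X\rangle}$ has a large Fourier coefficient at $v$, and this persists in a noticeable fraction of the local distributions. Precision $t_h$ makes the rescaled frequency $|v|/\sqrt{t_h}$ polylogarithmic.

Suppose all the tensors (1) up to order $N$ are small in direction $v$. We prove that the local Fourier coefficient then decays like a Gaussian characteristic function. It can therefore be large only if the local variance along $v$ is small. The cumulant move exploits a large tensor, and the covariance move exploits a small variance. In both cases we can find a direction correlated with $v$.

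Refining a frequency across scales is familiar from sparse Fourier transforms [16]. Our bound on (1) uses the polynomials that Liu and Li [17] employ for clustering under a Poincaré inequality. Gaussian contractions come from tensor decomposition [18, 19]. The decay estimate is a finite-order relative of the quantitative Marcinkiewicz theorems in [20, 21].

### 2.5 Theoretical guarantees

**Theorem 1.** *Let $\rho$ be isotropic and log-concave. Run Algorithm 1 independently $\lceil e^{L^{59}}\rceil$ times, which takes time at most $e^{L^{60}}$. For each heavy $w$, with probability at least $1-e^{-L^3}$, some output $\widehat w$ is such that $v=w-\widehat w$ satisfies*

*(a) $|v|\le\sqrt L$;*

*(b)* $\displaystyle\Big\|e^{i\langle v,\cdot\rangle}-\sum_{j<d}\frac{(i\langle v,\cdot\rangle)^j}{j!}\Big\|_{L^2(\rho)}\le e^{-L}.$

Part (b) does not follow from (a), because $\rho$ may have exponential tails. The algorithm also removes the part of the error for which Taylor approximation would fail.

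A list of polynomial size cannot achieve (a). Take $Y=1$, $\rho$ uniform on $[-\sqrt3,\sqrt3]^n$, $W=n$ and $\gamma=1/n$, with $n$ large. Choose $s\in(2\sqrt L,2\sqrt L+2]$ with $|\sin(\sqrt3s)|=1$. Every vector with $\lfloor\log n/\log L\rfloor$ entries equal to $s$ and the rest zero is heavy. These $n^{\Omega(\log n/\log\log n)}$ vectors are more than $2\sqrt L$ apart.

## 3 Efficient agnostic learning with queries

We now use frequency recovery to build a predictor whose residual has no heavy frequency.

### 3.1 Learning with FOCUS-BOOST

The outer loop is a standard form of distribution-specific boosting [22, 23, 24]. Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and let $\mathrm{sign}(0)=1$.

> **Algorithm 2: FOCUS-BOOST**
>
> **Input:** $W,\gamma$. **Output:** $f:\mathbb R^n\to[-1,1]$.
>
> Take $L,d$ from Section 2.4 for the inputs $(W,\gamma/2)$. Set $\alpha=e^{-3L^2}$ and $\Phi=0$. Repeat for at most $\lfloor\alpha^{-2}\rfloor+1$ rounds:
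>
> 1. Set $f=\mathrm{clip}(\Phi)$. Compute the list of Theorem 1 for the label $(Y-f(X))/2$ and the inputs $(W,\gamma/2)$.
> 2. Form the tests $\pm f$, $\pm\,\mathrm{sign} f$, $\pm e^{-L^2}x^\omega\cos\langle\widehat w,x\rangle$ and $\pm e^{-L^2}x^\omega\sin\langle\widehat w,x\rangle$, for all listed $\widehat w$ and all monomials $x^\omega$ of degree less than $d$.
> 3. For each test $p$, estimate $\mathbb E[(Y-f(X))p(X)]$ from $\lceil e^{L^{60}}\rceil$ fresh examples.
> 4. If some estimate is at least $2\alpha$, replace $\Phi$ by $\Phi+\alpha p$ for one such $p$. Otherwise return $f$.

### 3.2 Statistical properties of FOCUS-BOOST

**Theorem 2.** *Let $\rho$ be isotropic and log-concave, $\varepsilon\in(0,1/2)$, and $k,B\ge1$. In each case below, Algorithm 2 with suitable $W,\gamma$ has the stated guarantee with probability at least $1-\varepsilon$.*

*(a) Let $Y\in\{\pm1\}$ be arbitrary, and let $\mathcal C_k$ be the class of Boolean functions of $k$ halfspaces. In time $\exp\big(O(\log n+k\log(k/\varepsilon))^{61}\big)$,*

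$$\mathbb P(\mathrm{sign} f(X)\ne Y)\le\inf_{c\in\mathcal C_k}\mathbb P(c(X)\ne Y)+\varepsilon .$$

*(b) Let $Y\in[-1,1]$ be arbitrary. Let $\mathcal N_B$ consist of the finite sums $\sum_j b_j\sigma_j(\langle u_j,x\rangle)$, where $|u_j|=1$, $\sum_j|b_j|\le B$, and each $\sigma_j$ is 1-Lipschitz with $|\sigma_j(0)|\le1$. In time $\exp\big(O(\log(nB/\varepsilon))^{61}\big)$,*

$$\mathbb E(Y-f(X))^2\le\inf_{c\in\mathcal N_B}\mathbb E(Y-c(X))^2+\varepsilon .$$

*(c) Let $Y=\mathrm{sign}\sum_jb_jc_j(X)$, where each $c_j$ is a $\pm1$-valued halfspace or constant, $\sum_j|b_j|\le B$, and $|\sum_jb_jc_j(X)|\ge1$ almost surely. In the same time as (b), $\mathbb P(\mathrm{sign}f(X)\neq Y)\le\varepsilon$.*

**Statistics.** Parts (a) and (b) make no assumption on the noise and compete with the optimal error itself. Part (b) places no restriction on width. Part (c) covers depth-two threshold circuits with polynomial integer top weights and arbitrary bottom weights.

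**Computations.** Table 1 compares the bounds for a single halfspace. All query points can be drawn before any label is seen. The predictor is improper, and evaluating it requires neither queries nor access to $\rho$. We have not optimized the exponent 61, and the result is an asymptotic one.

| Algorithm | Inputs | Queries | Time |
|---|---|---|---|
| Polynomial regression [1] | Gaussian | no | $n^{\mathrm{poly}(1/\varepsilon)}$ |
| Polynomial regression [1] | log-concave | no | $n^{g(\varepsilon)}$ |
| Influence PCA [6] | Gaussian | yes | $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$ |
| **Algorithm 2** | **any known log-concave** | yes | $\exp(\mathrm{polylog}(n/\varepsilon))$ |

*Table 1: Time needed to learn a halfspace to error $\mathrm{OPT}+\varepsilon$.*

## 4 Conclusions

We have shown that queries make agnostic learning of halfspaces possible in quasi-polynomial time under every known log-concave distribution. The main tool is a frequency recovery algorithm that replaces orthogonality by local Poincaré inequalities. Two questions remain: (a) whether learning is possible in polynomial time, which would require avoiding an explicit list of all heavy frequencies, and (b) how far the method extends beyond log-concavity.

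## References

[1] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[2] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

[3] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*, 2023.

[4] V. Feldman. On the power of membership queries in agnostic learning. *JMLR*, 2009.

[5] P. Gopalan, A. Kalai, A. Klivans. A query algorithm for agnostically learning DNF? *COLT*, 2008.

[6] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. *FOCS*, 2024.

[7] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[8] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

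[9] B. Klartag, J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. *Bull. AMS*, 2025.

[10] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[11] E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[12] I. Diakonikolas, D. Kane, M. Ma. Robust regression of general ReLUs with queries. arXiv:2606.11130.

[13] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109.

[14] J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700.

[15] Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

[16] E. Price, Z. Song. A robust sparse Fourier transform in the continuous setting. *FOCS*, 2015.

[17] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.

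[18] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

[19] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[20] M. Michelen, J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv, 2019.

[21] A. Eremenko, A. Fryntov. Stability in the Marcinkiewicz theorem. *J. Math. Phys. Anal. Geom.*, 2021.

[22] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[23] A. Kalai, V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.

[24] V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010.

[25] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[26] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

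[27] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[28] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Theoretical analysis for Algorithm 1

Section A.4 controls directions in which the cumulants are small. Section A.5 shows how the moves find the other directions. Theorem 1 then follows by induction over the scales.

### A.1 Notation

The symbol $C$ denotes an absolute constant that does not depend on $C_0$. By the choice of $C_0$, we may assume that $L$ exceeds any fixed constant and that $\log(nW/\gamma)$ is at most any fixed fraction of $L$. Set

$$R=L^9,\qquad \eta=\frac1{4R},\qquad \nu=\frac{t_*}{100},$$

so that $N=8R^2$. Tensors carry the Euclidean norm $|\cdot|$, and $\|\cdot\|$ is the operator norm. Let $a_t$ and $A_t$ be the mean and covariance of $\rho_{t,\theta_t}$. Under this local law, write $\xi=\sqrt t\,(X-a_t)$.

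For $m\geq1$, neither $T_m^g$ nor $\widehat T_m^g$ changes if we translate the variable in the exponents of (1) or add a constant to $g$. In the analysis we therefore replace $\sqrt tX$ by $\xi$, both in (1) and in the coordinate probes.

### A.2 Definitions

**Definition 1.** Fix $t,\theta$ and the probes (2). A unit vector $u$ is *visible* if $|\langle T^g_m,u^{\otimes m}\rangle|\ge\eta^m$ for some probe $g$ and some $1\le m\le N$. It is *narrow* if $t\,u^\top A_tu<\nu$.

**Definition 2.** A vector $v$ is *tame* if $|v|\le\sqrt L$ and $\mathbb E_\rho\langle v,X\rangle^{2d}\le(d!)^2e^{-2L}$.

Since $|e^{is}-\sum_{j<d}(is)^j/j!|\le|s|^d/d!$ for real $s$, a tame vector satisfies both conclusions of Theorem 1.

### A.3 Preliminary results

We use the following published facts.

**(F1)** [25] If the density of $\mu$ is $e^{-t|x|^2/2}$ times a log-concave function, then $\mathrm{Var}_\mu\, p\le t^{-1}\mathbb E_\mu|\nabla p|^2$ for smooth $p$. In particular, $A_t\preceq I/t$.

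**(F2)** [26] A log-concave $\mu$ on $\mathbb R^n$ with covariance $A$ satisfies $\mathrm{Var}_\mu\, p\le C\log n\,\|A\|\,\mathbb E_\mu|\nabla p|^2$.

**(F3)** [8, 9] There is a Brownian motion $\widetilde B$, adapted to $(\theta_t)$, such that

$$da_t=A_t\,d\widetilde B_t,\qquad dA_t=\mathbb E_{t,\theta_t}\big[(X-a_t)(X-a_t)^\top\langle X-a_t,d\widetilde B_t\rangle\big]-A_t^2\,dt .$$

**(F4)** [9] For isotropic log-concave $\rho$ and $t\le1/(C\log^2n)$, we have $\mathbb P(\exists s\le t:\|A_s\|\ge2)\le e^{-1/(Ct)}$.

**(F5)** [10] For $X\sim\rho$ and $|u|=1$, the density of $\langle u,X\rangle$ is at most 1, and its $L^p$ norm is at most $Cp$ for $p\ge1$.

**(F6)** [27] A polynomial $p$ of degree at most $m$ in independent standard Gaussians satisfies $\mathbb Ep^4\le9^m(\mathbb Ep^2)^2$.

**(F7)** [28] The average of $q$ independent centered symmetric $n\times n$ matrices of norm at most 1 has norm at least $s$ with probability at most $2ne^{-qs^2/8}$.

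Let $\tau$ be the first $s\le t_*$ with $\|A_s\|\ge2$, and set $\tau=\infty$ if there is none. By (F4),

$$\mathbb P(\tau<\infty)\le e^{-L^3/C}.\tag{3}$$

For a unit vector $u$, let $\psi(z)=\mathbb E_{t,\theta}\,e^{z\langle u,\xi\rangle}$. Applying (F1) to the linear tilts of the local law gives $0\le(\log\psi)''\le1$ on $\mathbb R$. Since $\xi$ is centered,

$$1\le\psi(s)\le e^{s^2/2},\qquad|\psi'(s)/\psi(s)|\le|s|\qquad(s\in\mathbb R).\tag{4}$$

**Lemma 1.** *Fix $t>0$, $\theta$ and a probe $g$. Then $|T_m^g|\le1$ for all $m$. With probability at least $1/2$ over the $M$ labeled points, $|\widehat T_m^g-T_m^g|\le\eta^N/2$ for all $m\le N$.*

*Proof.* Expectations are under the local law. Define polynomials $P_m$, with values in the symmetric tensors, by

$$\frac{e^{\langle\zeta,\xi\rangle}}{\mathbb Ee^{\langle\zeta,\xi\rangle}}=\sum_m\langle P_m(\xi),\zeta^{\otimes m}\rangle .$$

Then $P_0=1$, $\mathbb EP_m=0$ for $m\ge1$, and $T_m^g=\mathbb E[gP_m]$. For a symmetric tensor $Q$ with slices $Q_1,\dots,Q_n$, we have $\partial_j\langle Q,P_m\rangle=\langle Q_j,P_{m-1}\rangle$. This follows by differentiation when $Q=\zeta^{\otimes m}$, and by linearity in general. By (F1) and induction,

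$$\mathbb E\langle Q,P_m\rangle^2\le\sum_j\mathbb E\langle Q_j,P_{m-1}\rangle^2\le\sum_j|Q_j|^2=|Q|^2 .$$

Since $\mathbb Eg^2\le1$, Cauchy–Schwarz gives $|T_m^g|\le1$.

For the second claim, let $G_m=\mathbb E[g\,\xi^{\otimes m}]/m!$ and $D_m=\mathbb E[\xi^{\otimes m}]/m!$. Equation (1) gives the recursion

$$T^g_m=G_m-\sum_{j=1}^m\mathrm{Sym}(D_j\otimes T^g_{m-j}),$$

which also holds for the empirical tensors. By (4), the random tensors defining $G_m$ and $D_m$, for $m\le N$, have mean square norm at most $K^2:=(CnN)^{N+1}$. By Chebyshev's inequality, all their empirical errors are at most $\delta\le1$, except with probability $2(N+1)K^2/(M\delta^2)$.

On this event, the errors $\epsilon_m=|\widehat T^g_m-T^g_m|$ satisfy $\epsilon_m\le(N+1)\delta+(K+1)\sum_{j<m}\epsilon_j$. Hence $\epsilon_m\le(N+1)\delta(K+2)^m$. So $\exp(O(N^2\log(nN)))\le M$ points suffice. ∎

**Lemma 2.** *Let $T\neq0$ be a symmetric tensor of order $m\ge1$, and let $u$ be a unit vector with $|\langle T,u^{\otimes m}\rangle|\ge(2/\lambda)^m|T|$, where $\lambda>0$. Let $V$ be the contraction of $T$ with $m-1$ independent standard Gaussian vectors. Then*

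$$\mathbb P\big(|\langle V,u\rangle|>|V|/\lambda\big)\ge e^{-m(\lambda^2+5)} .$$

*Proof.* Let $\Sigma=I+\lambda^2uu^\top$ and $s_j=\langle T,(\Sigma^{\otimes j}\otimes I^{\otimes(m-j)})T\rangle$. We have $s_m\ge\lambda^{2m}\langle T,u^{\otimes m}\rangle^2\ge4^ms_0$. So $s_{j+1}\ge4s_j$ for some $j<m$.

Let $\mathbb P'$ be the law in which the first $j$ Gaussian vectors are shifted by $\lambda u$. Their second moment matrix is then $\Sigma$, so $\mathbb E'|V|^2=s_j$ and $\mathbb E'[V^\top\Sigma V]=s_{j+1}$. Writing $Z=\lambda^2\langle V,u\rangle^2$, we get $\mathbb E'Z\ge3\,\mathbb E'|V|^2>0$. For the event $E=\{Z>|V|^2\}$, Cauchy–Schwarz and (F6) give

$$\tfrac23\mathbb E'Z\le\mathbb E'\big[Z-|V|^2\big]\le\mathbb E'[Z1_E]\le3^{m-1}\,\mathbb E'Z\,\sqrt{\mathbb P'(E)} .$$

Thus $\mathbb P'(E)\ge9^{-m}$. The likelihood ratio $d\mathbb P'/d\mathbb P$ has second moment $e^{j\lambda^2}$ under $\mathbb P$. Another application of Cauchy–Schwarz gives $\mathbb P(E)\ge81^{-m}e^{-j\lambda^2}$. ∎

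**Lemma 3.** *Let $P$ be a fixed orthogonal projection of rank $k=L^5$, and let $t_*\le t\le W^2$. Then $\mathbb P\big(t\operatorname{tr}(PA_t)\le kt_*/5\big)\le\gamma/16$.*

*Proof.* For $s\le t_*$, set $\lambda(s)=2$ and $\kappa(s)=2C\log n$. For $s>t_*$, set $\lambda(s)=\kappa(s)=1/s$. Before time $\tau$, (F1) and (F2) show that $\|A_s\|\le\lambda(s)$ and that the local Poincaré constant is at most $\kappa(s)$.

Let $Z_s=\operatorname{tr}(PA_s)$. By (F3),

$$dZ_s=\langle b_s,d\widetilde B_s\rangle-\operatorname{tr}(PA_s^2)\,ds,$$

where $b_s$ is the local covariance of $|P(X-a_s)|^2$ with $X$. Before $\tau$,

$$\operatorname{tr}(PA_s^2)\le\lambda(s)Z_s,\qquad|b_s|^2\le\|A_s\|\,\mathrm{Var}\big(|P(X-a_s)|^2\big)\le4\lambda(s)\kappa(s)Z_s .$$

Put $J(s)=\exp\int_0^s\lambda$ and $U_s=J(s)Z_s$. Then $U_0=k$. Before $\tau$, the drift of $U$ is nonnegative and $d\langle U\rangle_s\le r(s)U_s\,ds$, where $r=4J\lambda\kappa$. Since $J(s)=e^{2t_*}s/t_*$ for $s\ge t_*$,

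$$\int_0^tr\le Ct_*\log n+5t_*^{-1}\log(W^2/t_*)\le L^4 .$$

Let $\chi(s)=(L^4-\frac12\int_0^sr)^{-1}$. Then $\chi'=r\chi^2/2$, $\chi(0)=L^{-4}$ and $\chi(t)\le2L^{-4}$. By Itô's formula, $e^{-\chi(s)U_s}$ stopped at $\tau$ is a bounded supermartingale. Hence

$$\mathbb P(\tau=\infty,\ U_t\le k/4)\le e^{\chi(t)k/4-\chi(0)k}\le e^{-L/2}.$$

Finally, $tZ_t\le kt_*/5$ implies $U_t\le k/4$. Adding (3) proves the claim. ∎

### A.4 Analytic bounds

**Lemma 4.** *Fix $t>0$, $\theta$ and $w'$, and suppose that $u$ is not visible. Let $\sigma^2=t\,u^\top A_tu$ and*

$$G(z)=\mathbb E_{t,\theta}\big[Ye^{i\langle w',X\rangle}e^{z\langle u,\xi\rangle}\big].$$

*Then, for every complex $z$ with $|z|\le4L^2$,*

$$|\psi(z)|\le4e^{\sigma^2\operatorname{Re}(z^2)/2},\qquad|G(z)|\le3|\psi(z)|+e^{-R^2}.$$

*Proof.*

**Truncation.** Let $c(z)=\sum_{m\le N}c_mz^m$ and $\kappa(z)=\sum_{m\le N}\kappa_mz^m$ be the Taylor polynomials of $G/\psi$ and $\psi'/\psi$. We have $|c_0|\le1$, $\kappa_0=0$ and $\kappa_1=\sigma^2$. For $1\le m\le N$, the two label probes and the $n$ coordinate probes give, respectively,

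$$|c_m|\le2\eta^m,\qquad|\kappa_m|=\Big|\sum_ju_j\langle T_m^{\xi_j},u^{\otimes m}\rangle\Big|\le\sqrt n\,\eta^m .$$

So on $|z|\le2R$ we have $|c|\le3$ and $|\kappa|\le\sqrt n$. On the same disc, (4) gives $|G|,|\psi|\le e^{2R^2}$, and Cauchy's estimate gives $|\psi'|\le e^{3R^2}$.

The entire functions $G-c\psi$ and $\psi'-\kappa\psi$ are therefore bounded by $e^{4R^2}$ on this disc. Both vanish to order at least $N+1$ at the origin. Since $N=8R^2$, the Schwarz lemma yields

$$|G-c\psi|,\ |\psi'-\kappa\psi|\ \le\ 2^{-N}e^{4R^2}\le e^{-R^2}\qquad(|z|\le R).\tag{5}$$

This proves the bound on $G$.

**Removing the factor $\sqrt n$.** On the real interval $[-R,R]$, (4) and (5) give $|\kappa|\le R+1$. Let $p$ be the part of $\kappa$ of degree at most $L$. For $|z|\le R$,

$$|\kappa(z)-p(z)|\le\sqrt n\sum_{m>L}4^{-m}\le1 .$$

Hence $|p|\le R+2$ on $[-R,R]$. Bernstein's growth inequality for a polynomial bounded on an interval gives, for complex $\zeta$,

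$$|p(R\zeta)|\le(R+2)\big(|\zeta|+\sqrt{1+|\zeta|^2}\big)^L\le(R+2)e^{L|\zeta|}.$$

Thus $|\kappa|\le4R$ on $|z|\le R/L$. By Cauchy's estimate, $|\kappa_m|\le4R(L/R)^m$.

**Integration.** Let $b=4L^2$ and $K(z)=\int_0^z\kappa$. For $|z|\le b$, summing over $m\ge2$ gives

$$|K(z)-\sigma^2z^2/2|\le8L^2b^3/R\le1/2 .$$

By (5) and $\sigma^2\le1$, we have $|(\psi e^{-K})'|\le e^{-R^2+b^2}$ on this disc. Since $\psi e^{-K}=1$ at the origin, $|\psi e^{-K}|\le2$ throughout the disc. The bound on $\psi$ follows. ∎

**Lemma 5.** *A vector $v$ is tame if either of the following holds:*

*(i) $|v|\le1/L$;*

*(ii) $0<|v|\le\sqrt L$ and, for some fixed $w'$, the direction $u=v/|v|$ is visible at precision $t_*$ with probability less than $e^{-L^2}$.*

*Proof.* Let $Z=\langle v,X\rangle$ and $Q=Z^{2d}/(d!)^2$. By (F5) and $d!\ge(d/e)^d$,

$$(\mathbb EQ^2)^{1/2}\le(C|v|)^{2d}.\tag{6}$$

This proves (i).

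For (ii), let $E$ be the event that $u$ is not visible, $\|A_{t_*}\|\le2$, and $|\langle u,a_{t_*}\rangle|\le1$. This event is determined by $\theta_{t_*}$. By (F3), the martingale $\langle u,a_s\rangle$ starts at zero and has quadratic variation at most $4t_*$ up to time $\min(\tau,t_*)$. The exponential martingale inequality and (3) give

$$\mathbb P(E^c)\le e^{-L^2}+e^{-L^3/C}+2e^{-L^3/8}\le2e^{-L^2}.$$

On $E$, apply Lemma 4 at $z=\pm4|v|/\sqrt{t_*}$. Here $|z|\le4L^2$ and $\sigma^2\le2t_*$, so

$$\mathbb E\big[e^{4|Z|}\mid\theta_{t_*}\big]\le8e^{4|v|+16|v|^2}\le e^{17L}.$$

Also $Q\le4^{-d}e^{4|Z|}$ pointwise. Using this on $E$, and Cauchy–Schwarz with (6) on $E^c$, we obtain

$$\mathbb EQ\le4^{-15L}e^{17L}+\sqrt2\,e^{-L^2/2}(C\sqrt L)^{30L}\le e^{-2L}.\qquad∎$$

### A.5 Proof for Algorithm 1

**Lemma 6.** *Fix a step $h$, the current estimate $w_h$, and a unit vector $u$. Suppose that, at precision $t=t_h$, either*

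*(i) $u$ is visible with probability at least $e^{-L^2}$, or*

*(ii) $u$ is narrow with probability at least $\gamma/4$.*

*Then the signed direction chosen at this step satisfies $\langle\pm e,u\rangle\ge\beta$ with probability at least $e^{-L^{37}}$.*

*Proof.*

**Analysis of the cumulant move.** Assume (i). With probability at least $e^{-L^2}/(3(n+2)N)$, the algorithm selects this move, $u$ is visible, and the selected probe and order witness this. By Lemma 1, with conditional probability at least $1/2$,

$$|\widehat T_m^g|\le2,\qquad|\langle\widehat T_m^g,u^{\otimes m}\rangle|\ge\eta^m/2\ge(\eta/4)^m|\widehat T_m^g| .$$

Apply Lemma 2 with $\lambda=8/\eta=32L^9\le1/\beta$. It gives $|\langle e,u\rangle|\ge\beta$ with conditional probability at least $e^{-N(\lambda^2+5)}\ge e^{-CL^{36}}$. The sign is correct with probability $1/2$. The product of these probabilities is at least $e^{-L^{37}}$.

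**Analysis of the covariance move.** Assume (ii), and let $k=L^5$. If $n\le k$, every orthonormal basis contains a vector with $\langle e,u\rangle^2\ge1/k\ge\beta^2$, and the claim follows. So let $n>k$.

Let $E$ be the event that $u$ is narrow, and set $S=\mathbb E[tA_t\mid E]$. Then $u^\top Su\le\nu$. We claim that $S$ has fewer than $k$ eigenvalues at most $8\nu$. Otherwise, let $P$ project onto $k$ corresponding eigenvectors. This projection is deterministic, and Markov's inequality gives

$$\mathbb P\big(t\operatorname{tr}(PA_t)\le16\nu k\big)\ge\mathbb P(E)/2\ge\gamma/8 .$$

Since $16\nu<t_*/5$, this contradicts Lemma 3.

With probability at least $(\gamma/4)^q$, all $q$ batches satisfy $E$. Conditionally on this, their matrices $tA_t$ are independent, lie between $0$ and $I$, and have mean $S$. By (F7), their average is within $\nu/2$ of $S$, except with probability $2ne^{-q\nu^2/32}\le1/4$. By (4), each rescaled empirical covariance has mean square Frobenius error at most $Cn^2/M$. Chebyshev's inequality and a union bound then give $\|\widehat S-S\|\le\nu$ with conditional probability at least $1/2$.

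On this event, $\widehat S\succeq0$ satisfies $u^\top\widehat Su\le2\nu$ and has fewer than $k$ eigenvalues at most $7\nu$. The corresponding eigenvectors carry at least $5/7$ of the squared norm of $u$. One of them therefore has $\langle e,u\rangle^2\ge1/(2k)\ge\beta^2$. Including the choices of move, eigenvector and sign, the success probability is at least $(\gamma/4)^q/(12n)\ge e^{-L^{37}}$. ∎

### A.6 Proof of Theorem 1

Fix a heavy $w$, and define $W_H$ by the same formula as the other $W_h$. Let $E_h$ be the event that $w-w_h$ is tame or has norm at most $W_h$. The event $E_0$ always holds. We show that $E_{h+1}$ has probability at least $e^{-L^{37}}$, conditionally on any history in $E_h$.

Let $v=w-w_h$. If $v$ is tame or $|v|\le W_{h+1}$, the stay move suffices. Otherwise $v$ is not tame and $W_h/2\le|v|\le W_h$. Put $u=v/|v|$. We check that Lemma 6 applies.

**The case $W_h\ge\sqrt L$.** Here $t_h=W_h^2/L^4$, so $b=|v|/\sqrt{t_h}$ lies in $[L^2/2,L^2]$. Take $G$ as in Lemma 4 with $w'=w_h$. Then

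$$\big|\mathbb E[Ye^{i\langle w,X\rangle}\mid\theta_{t_h}]\big|=|G(ib)|\le1 .$$

If $u$ is neither visible nor narrow, Lemma 4 gives

$$|G(ib)|\le12e^{-\nu L^4/8}+e^{-R^2}=12e^{-L/800}+e^{-R^2}\le\gamma/2 .$$

Since $\gamma\le|F(w)|\le\mathbb E|G(ib)|$, the direction $u$ is visible or narrow with probability at least $\gamma/2$. One of these two events has probability at least $\gamma/4\ge e^{-L^2}$.

**The case $W_h<\sqrt L$.** Here $t_h=t_*$. Since $v$ is not tame, Lemma 5 shows that $u$ is visible with probability at least $e^{-L^2}$.

**One step of progress.** In both cases, with probability at least $e^{-L^{37}}$ the signed direction has inner product at least $\beta$ with $u$. Then

$$|w-w_{h+1}|^2\le|v|^2-2\beta^2W_h|v|+\beta^2W_h^2\le(1-\beta^2)W_h^2=W_{h+1}^2 .$$

The second inequality holds at $|v|=0$ and at $|v|=W_h$, and hence between them by convexity.

**Combining the steps.** We have $W_H\le We^{-L/2}\le1/L$. By Lemma 5, $E_H$ implies that $w-w_H$ is tame. A single run therefore succeeds with probability at least $e^{-HL^{37}}=e^{-L^{58}}$. All $\lceil e^{L^{59}}\rceil$ runs fail with probability less than $e^{-L^3}$.

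One run uses at most $HqM$ labeled points and tensors with at most $n^N$ entries. Using the recursion in the proof of Lemma 1, it takes time at most $e^{L^{39}}$. The total time is at most $e^{L^{60}}$. ∎

## B Theoretical analysis for FOCUS-BOOST

We first show that the residual of Algorithm 2 has no heavy frequency. We then transfer this property to Lipschitz functions of a few linear forms, and deduce Theorem 2. Throughout, $f$ stands for $f(X)$ inside expectations, and likewise for other functions.

### B.1 Main results

**Theorem 3.** *Algorithm 2 runs in time at most $e^{L^{61}}$. With probability at least $1-\gamma$, it returns $f$ such that*

$$|\mathbb E[(Y-f)p]|\le\gamma\quad\text{for all }p\in\{f,\ \mathrm{sign}f\}\cup\{e^{i\langle w,\cdot\rangle}:|w|\le W\}.\tag{7}$$

*Proof.* By Hölder's inequality and (F5), a monomial of degree less than $d$ has $L^2(\rho)$ norm at most $(Cd)^d\le e^{L^2}$. So every test has norm at most 1. Each round has at most $e^{2L^{59}}$ tests. By Chebyshev's inequality, all their estimates are accurate to within $\alpha$, except with probability $e^{-L^3}$.

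At the start of each round, fix a frequency $w$ violating (7), if one exists. By Theorem 1, the list contains an approximation of it, except with probability $e^{-L^3}$. By a union bound over at most $e^{6L^2}+1$ rounds, none of these failures occurs with probability at least $1-\gamma$. We work on this event.

Let $\ell(s)=\int_0^s\mathrm{clip}$ and $\Psi(\Phi)=\mathbb E[\ell(\Phi)-Y\Phi]$. Then $\Psi(0)=0$ and $\Psi\ge-1/2$. Since $\ell'$ is 1-Lipschitz, each update satisfies

$$\Psi(\Phi+\alpha p)\le\Psi(\Phi)-\alpha\,\mathbb E[(Y-f)p]+\alpha^2/2\le\Psi(\Phi)-\alpha^2/2 .$$

So there are at most $\alpha^{-2}$ updates, and the algorithm returns. In the final round every test has correlation at most $3\alpha$ in absolute value with $Y-f$. This proves (7) for $f$ and $\mathrm{sign}f$.

Suppose a violating $w$ was fixed in the final round. Take $\widehat w$ and $v$ from Theorem 1. The monomial coefficients of the Taylor polynomial in part (b) have absolute sum at most

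$$\sum_{j<d}\frac{\|v\|_1^j}{j!}\le e\,(nL)^{d/2}\le e^{L^2}.$$

Multiplying that polynomial by $e^{i\langle\widehat w,x\rangle}$ and expanding in tests gives

$$\big|\mathbb E[(Y-f)e^{i\langle w,X\rangle}]\big|\le2e^{-L}+6\alpha e^{2L^2}=8e^{-L}\le\gamma,$$

a contradiction.

The predictor is a straight-line program with one stage per update. The running time follows by multiplying the bounds on rounds, tests, examples and evaluation cost. ∎

**Lemma 7.** *Let $A\in\mathbb R^{k\times n}$ have unit rows, let $\varphi:\mathbb R^k\to[-1,1]$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $\delta\in(0,1/2)$. Set $J=\lceil(Ck\Lambda/\delta)^3\rceil$. If (7) holds with $W=2kJ$ and $\gamma=\delta(2J+1)^{-k}$, then*

$$|\mathbb E[(Y-f)\varphi(AX)]|\le7\delta .$$

*Proof.* Let $r=\sqrt{k/\delta}$. By Chebyshev's inequality, $AX\in[-r,r]^k$ except with probability $\delta$. Extend $\varphi$ from this cube by reflections to a $\Lambda$-Lipschitz function with period $4r$ in each coordinate.

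The Fejér kernel of order $J$ and period $4r$ has first absolute moment at most $Cr/\sqrt J$. So the coordinatewise Fejér mean of the extension is uniformly within $C\Lambda kr/\sqrt J\le\delta$ of it. This mean has at most $(2J+1)^k$ coefficients, each of modulus at most 1. As a function of $x$, its frequencies are $\pi A^\top j/(2r)$ with $\|j\|_\infty\le J$, and these have norm at most $W$.

Since $|Y-f|\le2$, the extension contributes at most $4\delta$, the Fejér approximation at most $2\delta$, and the frequencies at most $\delta$. ∎

### B.2 Proof of Theorem 2

In each case we choose $W,\gamma$ as in Lemma 7 and apply Theorem 3. These choices do not depend on the competing function $c$, and they satisfy $\gamma\le\delta\le\varepsilon$.

**Part (a).** Write $c\in\mathcal C_k$ as a Boolean function of $\mathrm{sign}(\langle u_j,x\rangle-b_j)$, $j\le k$, with $|u_j|=1$. Replace each sign by $s\mapsto\mathrm{clip}(ks/\delta)$, and the Boolean function by its multilinear extension. The result has the form $\varphi(Ax)$ with $\Lambda=k^2/\delta$. By (F5), it differs from $c$ with probability at most $2\delta$. Lemma 7 gives

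$$|\mathbb E[(Y-f)c]|\le15\delta.\tag{8}$$

Together with (7), this implies

$$\mathbb E[Y\,\mathrm{sign}f]\ge\mathbb E|f|-\delta\ge\mathbb E[fc]-\delta\ge\mathbb E[Yc]-16\delta .$$

The excess classification error is therefore at most $8\delta$. Take $\delta=\varepsilon/8$. Then $L=O(\log n+k\log(k/\varepsilon))$.

**Part (b).** Let $K=32B/\varepsilon$ and $\delta=K^{-2}$. Each neuron $Z=\sigma_j(\langle u_j,X\rangle)$ has $\mathbb EZ^2\le4$, so $\mathbb E|Z-K\,\mathrm{clip}(Z/K)|\le4/K$. Lemma 7 with $k=\Lambda=1$ gives

$$|\mathbb E[(Y-f)Z]|\le8/K+7K\delta=15/K .$$

For $c\in\mathcal N_B$, it follows that

$$\mathbb E(Y-f)^2-\mathbb E(Y-c)^2\le2\,\mathbb E[(Y-f)(c-f)]\le30B/K+2\gamma\le\varepsilon .$$

Here $L=O(\log(nB/\varepsilon))$.

**Part (c).** Use (8) with $k=1$ and $\delta=\varepsilon/(15B)$. Since $|f|\le1$, the difference $Y-f$ is either zero or has the sign of $Y$. Therefore

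$$\mathbb P(\mathrm{sign}f\ne Y)\le\mathbb E|Y-f|\le\mathbb E\Big[(Y-f)\sum_jb_jc_j\Big]\le15B\delta=\varepsilon .$$

Again $L=O(\log(nB/\varepsilon))$. ∎
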